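# MCMC Can Certify What It Forgets

Claude

*Autonomous unpublished manuscript*

## Abstract

A Markov chain can satisfy any finite checklist of diagnostics without having converged exactly. We determine how far from convergence it can be, for every sampler, in total variation, and with no assumption on the initial law. The answer depends on the sampler's memory $\iota_t$, the information density between times $0$ and $t$ of a stationary chain. The best $m$ diagnostics leave an undetected error of about $\mathbb P(\iota_t>\log m)$. The best rule of any kind that observes $J$ chains leaves about $\mathbb P(\iota_t>2\log J)$. For high-dimensional product samplers with mutual information $I$, certification therefore has sharp thresholds at $e^{I+o(I)}$ diagnostics and $e^{I/2+o(I)}$ chains. Diagnostics built from random target draws attain the first threshold. The slowest mixing modes can miss it by a power of the dimension, and even exponentially. We also give an anytime-valid total variation bound that needs no source class.

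## 1 Introduction

Users of Markov chain Monte Carlo (MCMC) decide when to stop by computing a few statistics on a few chains (Gelman and Rubin, 1992; Cowles and Carlin, 1996). Matsui Smola (2026) proved that no finite checklist of this kind certifies exact convergence. That paper also bounds the error a checklist can miss, and shows that slow mixing modes are nearly optimal monitors at late times. Its bounds are for a kernel discrepancy. They assume a source condition that the checklist cannot verify, and their worst case need not be a probability law.

One example can be understood without these devices. Suppose the target has $K$ equally weighted modes, and the sampler mixes immediately within a mode but never leaves it. Checking the probabilities of $K-1$ modes certifies convergence. Far fewer checks cannot, since any $m$ expectations are matched by a law on $m+1$ points. If we observe chains instead of exact expectations, about $\sqrt K$ chains are needed, because only then do two of them share a mode.

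Most samplers have no such modes to count. *How many diagnostics, and how many chains, does an arbitrary sampler need?*

We prove that every sampler behaves like this example, with $\log K$ replaced by the information $\iota_t$ that the state at time $t$ retains about the start:

$$
\begin{aligned}
\text{error missed by the best } m \text{ diagnostics}&\;\approx\;\mathbb P(\iota_t>\log m),\\
\text{error missed by the best use of } J \text{ chains}&\;\approx\;\mathbb P(\iota_t>2\log J).
\end{aligned}
$$

Neither statement requires reversibility, a spectral gap, or a warm start. Our contributions are as follows.

1. **Certification Threshold.** We prove the first formula. On a finite space it holds up to a factor $\log(1/\min_x\pi(x))$ in $m$. On any space it holds up to a factor $\log m$ and a doubling of the time and error (Section 3).

2. **Optimal Diagnostics.** For the Gibbs sampler on the hypercube, we find the exact polynomial order of the smallest certifying checklist and of the smallest one made of slow modes. The second is strictly larger (Section 4).

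3. **The Price of Escape.** We prove the second formula on every space, up to a constant factor in $J$. For reversible samplers, reading a checklist at every iteration gains only logarithmic factors (Section 5).

4. **Anytime Valid Bound.** We bound the total variation error at all inspection times, for an arbitrary initial law (Section 6).

## 2 Background

### 2.1 Checklists and Rules

Let $P^t$ be the transition kernels of a Markov process on a standard Borel space, in discrete or continuous time, with invariant law $\pi$. The initial law $\pi_0$ is unknown and arbitrary. It may, for example, be the output of a warm-up phase. Write $\pi_t=\pi_0P^t$ and $\operatorname{TV}(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$.

A *diagnostic* is a measurable function $F$ of the trajectory that is integrable for the stationary chain. Its *reading* is $\mathbb E_{\pi_0}F$, and it is *satisfied* when this equals $\mathbb E_\pi F$. Examples include $f(X_t)$, time averages, and lagged products. The error missed by the best checklist of size $m$ is

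$$
D_m(t):=\inf_{F_1,\dots,F_m}\ \sup\{\operatorname{TV}(\pi_t,\pi):\pi_0\text{ satisfies }F_1,\dots,F_m\}.
$$

A *rule* observes $J$ independent trajectories of unlimited length started from $\pi_0$, and reports pass or fail. It may be randomized and may use complete knowledge of $P$ and $\pi$. We require only that it pass with probability at least $3/4$ when $\pi_0=\pi$. The error missed by the best rule is

$$
U_J(t):=\inf_{\text{rules}}\ \sup\{\operatorname{TV}(\pi_t,\pi):\mathbb P_{\pi_0}(\text{pass})>1/4\}.
$$

### 2.2 The Memory of a Sampler

Let $p_t(x,y)$ be a jointly measurable density, relative to $\pi$, of the absolutely continuous part of $P^t(x,\cdot)$. For a stationary chain, the *memory* is

$$
\iota_t:=\log p_t(X_0,X_t),
$$

with $\iota_t=\infty$ on the singular part. Its mean is the mutual information $I(X_0;X_t)$. Writing $[u]_M:=u\mathbf 1\{u\le M\}$, its tail is

$$
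H_t(M):=\mathbb P(\iota_t>\log M)=1-\iint [p_t(x,y)]_M\,\pi(dx)\pi(dy). \tag{1}
$$

In the introductory example, $\iota_t=\log K$. In general, $H_t(M)$ is small when the sampler effectively has at most $M$ modes at time $t$.

### 2.3 Related Work

Asmussen et al. (1992) show that stationarity cannot be detected uniformly over unknown chains, and Bhatnagar et al. (2011) prove computational hardness. Brown (2026) constructs false positives of $\hat R$ for independence samplers. Brown also finds a run-length threshold governed by the divergence between target and proposal, as Chatterjee and Diaconis (2018) did for importance sampling. Our quantity $D_m(t)$ is the analogue, for probability laws and total variation, of the time-$t$ width of Matsui Smola (2026). We know of no earlier matching bounds on $D_m$ or $U_J$ for general samplers.

The tail (1), and the truncation defining it, come from channel resolvability (Han and Verdú, 1993; Watanabe and Hayashi, 2014). That theory asks how many atoms *some* input law needs to produce a nearly correct output. We ask how many checks force *every* input law passing them to do so. Our lower bounds use the resolvability converse. Our checklist uses random sampling in $L^1$, in the manner of Talagrand (1990).

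When $P$ is the identity and $\pi$ is uniform, Theorem 3 reduces to the square-root law of uniformity testing (Goldreich and Ron, 2000; Paninski, 2008). We extend their collision argument using a kernel statistic (Gretton et al., 2012). The second-moment argument in Section 4 is related to the smoothing of codes (Debris-Alazard et al., 2023). The decay of mutual information along Langevin samplers is studied by Liang et al. (2025).

## 3 Certification Threshold

### 3.1 Too Few Diagnostics

*How much error can hide from a short checklist?*

**Theorem 1.1 (Undetected error).** For every sampler and all $m$, $t$ and $M>0$,

$$
D_m(t)\ge H_t(M)-\frac{m+2}{M}.
$$

*Proof sketch.* A law on $m+2$ points matches all the readings and has the same average memory tail as $\pi$. From each of these points, the transitions with density above $M$ land in a set of target probability at most $1/M$. The union of these sets witnesses the error (Appendix A.2). ∎

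**Implications.** The bound applies to the sampler actually in use. It is unaffected by combining readings nonlinearly. It also covers checklists that choose each diagnostic deterministically from earlier readings, since the bad law gives the stationary answer to each one.

### 3.2 Enough Diagnostics

*Does a checklist of about this size suffice?* We allow a preliminary stretch of $s$ time units, during which the memory need only become finite.

**Theorem 1.2 (Certification).** For every sampler and all $s,t,L\ge0$, $M>0$ and $m\ge1$,

$$
D_{m+1}(s+t)\le H_t(M)+H_s(e^L)+4\sqrt{\frac{M(L+1)}{m}}. \tag{2}
$$

The checklist is built from *landmarks* $y_1,\dots,y_m$ drawn independently from $\pi$. With $a:=[p_t]_M$ and $b:=[p_s]_{e^L}$, its diagnostics are

$$
F_j:=a(X_s,y_j)\quad(1\le j\le m),\qquad
F_0:=\iint b(X_0,z)\,a(z,y)\,\pi(dz)\pi(dy). \tag{3}
$$

*Proof sketch.* Truncating both stretches of the chain gives a measure $q\,d\pi$ lying below $\pi_{s+t}$. The diagnostic $F_0$ shows that this measure has most of the mass. The diagnostic $F_j$ shows that $q(y_j)\le1$. The landmarks estimate $\int(q-1)_+\,d\pi$ simultaneously for all initial laws, so $q$ is close to one (Appendix A.3). ∎

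**Implications.** On a finite space where $\pi$ has full support, take $s=0$ and $L=\log(1/\min_x\pi(x))$, so that $H_0(e^L)=0$. For $m\ge2$ and $\delta\in(0,1)$, the two theorems give

$$
H_t\Big(\frac{m+2}{\delta}\Big)-\delta\;\le\; D_m(t)\;\le\; H_t\Big(\frac{\delta^2(m-1)}{16(L+1)}\Big)+\delta. \tag{4}
$$

Here $L$ is typically proportional to the dimension. Section 4 shows that this factor is needed, up to subpolynomial terms.

On an arbitrary space, take $s=t$ and $L=\log M$, with $M\ge2$. Then $O(\delta^{-2}M\log M)$ diagnostics certify error $2H_t(M)+\delta$ at time $2t$. No bound on the mixing time enters.

### 3.3 Inexact Diagnostics

The proof produces landmarks for which every initial law obeys

$$
\operatorname{TV}(\pi_{s+t},\pi)\le 1-\mathbb E_{\pi_0}F_0+\frac1m\sum_{j=1}^m(\mathbb E_{\pi_0}F_j-1)_+ +4\sqrt{\frac{M(L+1)}m}. \tag{5}
$$

A tolerance of $\tau$ on each reading therefore adds at most $2\tau$ to (2).

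For $j\ge1$, we may replace $F_j$ by any diagnostic whose readings are always at least as large and whose stationary reading is at most one. On a finite space, $\mathbf 1\{X_{s+t}=y_j\}/\pi(y_j)$ qualifies. The checklist then compares the chain's density with the target's at random points, an idea that goes back to the Gibbs stopper of Ritter and Tanner (1992).

## 4 Optimal Diagnostics

*Would the slowest mixing modes do as well as random landmarks?*

Let $\pi$ be uniform on $\{-1,1\}^d$, and let the Gibbs sampler resample each coordinate at rate one. Its modes are $\chi_S(x)=\prod_{i\in S}x_i$, with decay rates $|S|$. A slow-mode checklist that ends at a spectral gap consists of all $\chi_S(X_t)$ with $1\le|S|\le k$, for some order $k$.

Fix a noninteger $c>0$ and inspect the chain at

$$
t=\tfrac12\log\frac{d}{2c\log d}.
$$

This is shortly before the mixing time $\frac12\log d$. The memory at this time is about $c\log d$.

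**Theorem 2 (Slow modes are suboptimal).** Fix $\eta>0$ and let $d\to\infty$.

(a) $D_m(t)\to1$ if $m\le d^{\,c+1-\eta}$, and $D_m(t)\to0$ if $m\ge d^{\,c+1+\eta}$.

(b) The worst error missed by the slow-mode checklist of order $k$ tends to one if $k<2\lceil c\rceil$, and to zero if $k\ge2\lceil c\rceil$. Certification by these checklists thus takes $\Theta(d^{\,2\lceil c\rceil})$ diagnostics.

(c) Add an independent coordinate, uniform on $2^d$ values and resampled at rate $1/2$. Then $d^{\,c+1+\eta}$ diagnostics still certify vanishing error, while the $2^d-1$ slowest modes can miss an error tending to one.

*Proof sketch.* The upper bounds in (a) and (c) follow from (4). For the lower bound in (a), we replace the atoms of Theorem 1.1 by small Hamming balls. Each ball has room to satisfy nearly $d$ constraints. In (b), a law passes exactly when it is $k$-wise independent. Such a law can have as few as $O(d^{\lfloor k/2\rfloor})$ atoms, and a truncated second moment shows that nothing worse can happen (Appendix B). ∎

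**Implications.** Since $2\lceil c\rceil>c+1$, slow modes always lose a power of $d$ here. For large $c$ they need nearly the square of the optimal number. This is consistent with the slow-mode theorem of Matsui Smola (2026), which fixes $m$ and a source class and lets $t\to\infty$. Before mixing, the slowest modes need not be the ones that carry the memory.

## 5 The Price of Escape

### 5.1 More Chains and Smarter Diagnostics

A rule can use the full trajectories, train classifiers on them, and simulate the target. *How much more can it see than a checklist?*

**Theorem 3 (Number of chains).** For every sampler and all $t$, $J\ge1$ and $\delta\in(0,1)$,

$$
H_t\Big(\frac{3J^2}{\delta^3}\Big)-2\delta\;\le\;U_J(t)\;\le\;H_t\Big(\frac{\delta^4J^2}{9}\Big)+5\delta. \tag{6}
$$

The upper bound uses one statistic. With $a=[p_t]_M$, let $a_\mu:=\int a(x,\cdot)\,\mu(dx)$. Let $\hat\mu$ and $\hat\mu'$ be the empirical laws of the initial states in two groups of $n$ chains. Set

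$$
S:=\langle a_{\hat\mu}-a_\pi,\;a_{\hat\mu'}-a_\pi\rangle_{L^2(\pi)},\qquad \kappa:=\sqrt M/n. \tag{7}
$$

The rule passes when $S\le2\kappa$.

*Proof sketch.* Let $\pi_0$ be uniform on many more than $J^2$ target draws. The chains then usually start at distinct draws and are indistinguishable from stationary chains. Conversely, $S$ measures excess overlap between the futures of pairs of chains. Its mean controls the error, and its standard deviation at stationarity is at most $\kappa$ (Appendix C.1). ∎

When the memory concentrates, both thresholds become sharp.

**Corollary 4 (Mutual information thresholds).** Consider a sequence of samplers and times with finite $I:=I(X_0;X_t)\to\infty$ and $\iota_t/I\to1$ in probability. Fix $\eta\in(0,1)$. Then

$$
U_J(t)\to\begin{cases}1,&2\log J\le(1-\eta)I,\\0,&2\log J\ge(1+\eta)I.\end{cases}
$$

On finite spaces with $\log\log(1/\min_x\pi(x))=o(I)$, the same holds for $D_m(t)$, with $\log m$ in place of $2\log J$.

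For $d$ independent copies of a finite chain whose memory at a fixed time $t$ has variance $v>0$, the transition has a Gaussian profile. If $\log m$ and $2\log J$ equal $I+z\sqrt{dv}+o(\sqrt d)$, then $D_m(t)$ and $U_J(t)$ both tend to $\mathbb P(N(0,1)>z)$.

**Implications.** The concentration hypothesis also holds whenever the stationary pair $(X_0,X_t)$ is jointly Gaussian with finite $I\to\infty$. This includes systematic-scan Gibbs samplers on Gaussian regression posteriors. For such samplers, no replacement for $\hat R$ can certify convergence with fewer than $e^{I/2-o(I)}$ chains.

### 5.2 More Samples

Reading $m$ functions at each of $T$ times gives $mT$ diagnostics. *Is a long trace worth that many?* For a deterministic rotation on $K$ states it is, since $K$ consecutive readings of one indicator determine the law. For reversible samplers it is not.

**Proposition 5 (Traces of reversible samplers).** Let $P$ be reversible, in discrete time. Let $\mathbb E_\pi f_i^2\le1$ for $i=1,\dots,m$, and fix $t$, $M>0$, $T\ge1$ and $\tau\in(0,1/2]$. Some initial law satisfies $|\mathbb E_{\pi_u}f_i-\mathbb E_\pi f_i|\le\tau$ for all $i$ and all $u\le T$, while

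$$
\operatorname{TV}(\pi_t,\pi)\ge H_t(M)-\frac{Cm\log^2(mT/\tau)}{M}.
$$

Here $C$ is a universal constant.

*Proof sketch.* The powers $z^0,\dots,z^T$ on $[-1,1]$ lie close to a space of polylogarithmic dimension. This is the familiar low numerical rank of real Vandermonde matrices (Beckermann and Townsend, 2017). The spectral theorem then reduces the traces to a short checklist (Appendix C.3). ∎

Longer runs help mainly because the memory decays. Once it is small enough for certification, mixing from a typical start is not far off.

**Corollary 6 (Burn-in saved by diagnostics).** In discrete time, let $\lambda$ be the norm of $P$ on mean-zero functions in $L^2(\pi)$. For all $t$, $u$, $J$ and $\delta\in(0,1)$,

$$
\int\operatorname{TV}(P^{t+u}(x,\cdot),\pi)\,\pi(dx)\le U_J(t)+2\delta+\delta^{-3/2}J\lambda^u .
$$

**Implications.** At fixed accuracy, $J$ chains can certify convergence at most $\log J+O(1)$ relaxation times $(1-\lambda)^{-1}$ before the sampler mixes from a typical point.

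## 6 Anytime Bounds

*Can the rule report an error bound as sampling proceeds?*

Fix a schedule of inspections $\ell=1,2,\dots$, with parameters $s_\ell,t_\ell,M_\ell,n_\ell$ and failure budgets satisfying $\sum_\ell\beta_\ell\le\beta$. At inspection $\ell$, use an odd number $G_\ell\ge8\log(1/\beta_\ell)$ of independent batches of $2n_\ell$ chains. Compute (7) in each batch from the states at time $s_\ell$, and let $S_\ell$ be the median. Chains may be reused between inspections.

**Theorem 7 (Anytime total variation bound).** For every initial law, with probability at least $1-\beta$, for all $\ell$ and all $u\ge s_\ell+t_\ell$,

$$
\operatorname{TV}(\pi_u,\pi)\le H_{t_\ell}(M_\ell)+\max\Big\{\sqrt{2(S_\ell)_+},\;\frac{9M_\ell^{1/4}}{\sqrt{n_\ell}}\Big\}.
$$

*Proof sketch.* Either the mean of $S$ is small, or $S$ usually exceeds half its mean. Medians and a union bound finish the proof (Appendix D). ∎

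**Implications.** The memory tail takes the place of a source radius. It is a property of the sampler, so it requires no knowledge of the initialization. The mean of $S$ is at most $\chi^2(\pi_{s_\ell}\|\pi)$, so the bound remains informative for nearly stationary chains.

## 7 Discussion

A sampler that retains $I$ nats about its start is about as hard to diagnose as one with $e^I$ isolated modes. Running it longer lowers $I$. Adding chains or diagnostics raises the memory that can be tolerated, but only logarithmically. A handful of chains can therefore certify convergence only after the sampler has forgotten all but a bounded amount.

These results count diagnostics and chains, and do not count computation. The lower bounds hold even with full knowledge of the sampler and target. The upper bounds use that knowledge, through target draws and multi-step transition densities. Finding affordable approximations to (3) and (7) remains open. The results also concern fixed additive accuracy, and we have not optimized their dependence on $\delta$.

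## A Proofs for Section 3

### A.1 Preliminaries

Write $\mu(f)=\int f\,d\mu$. Given $t$ and $M$, put

$$
a:=[p_t]_M,\qquad g(x):=1-\int a(x,y)\,\pi(dy).
$$

Then $0\le a\le M$, $0\le g\le1$ and $\pi(g)=H_t(M)$. For every law $\mu$, the measure $a_\mu\,d\pi$ lies below $\mu P^t$. Taking $\mu=\pi$ shows that $a_\pi\le1$ almost everywhere.

If a probability law $\nu$ lies above $q\,d\pi$, then $\pi(A)-\nu(A)\le\int_A(1-q)\,d\pi$ for every $A$. Hence

$$
\operatorname{TV}(\nu,\pi)\le\int(1-q)_+\,d\pi=1-\pi(q)+\int(q-1)_+\,d\pi. \tag{8}
$$

The following is the resolvability converse in the form we need.

**Lemma 8.** If $\pi_0$ is supported on at most $N$ points, then $\operatorname{TV}(\pi_t,\pi)\ge\pi_0(g)-N/M$.

*Proof.* For each support point $x$, let $A_x$ be the union of $\{p_t(x,\cdot)>M\}$ and a $\pi$-null set carrying the singular part of $P^t(x,\cdot)$. Then $P^t(x,A_x)=g(x)$, and $\pi(A_x)\le1/M$ by Markov's inequality. The union $A$ of these sets has $\pi_t(A)\ge\pi_0(g)$ and $\pi(A)\le N/M$. ∎

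We also use Richter's theorem (Richter, 1957; see Bayer and Teichmann, 2006). *Given $r$ functions integrable under $\pi$, some probability law on at most $r+1$ points gives each of them the same expectation as $\pi$. The points can be chosen from any set of full measure.*

### A.2 Proof of Theorem 1.1

Given a checklist, let $f_j(x)=\mathbb E[F_j\mid X_0=x]$. These expectations converge absolutely on a set of full measure, and each $f_j$ is $\pi$-integrable. Apply Richter's theorem on this set to $f_1,\dots,f_m$ and $g$. The resulting law has at most $m+2$ atoms, satisfies the checklist, and has $\pi_0(g)=H_t(M)$. Lemma 8 gives the result. ∎

### A.3 Proof of Theorem 1.2

**Choosing the landmarks.** Let $\mathcal H$ be the set of functions $h$ with $0\le h\le e^L$ and $\pi(h)\le1$. Put $q_h(y)=\int h(z)a(z,y)\,\pi(dz)$. For independent $y_j\sim\pi$, define

$$
Z:=\sup_{h\in\mathcal H}\Big[\int(q_h-1)_+\,d\pi-\frac1m\sum_{j=1}^m(q_h(y_j)-1)_+\Big].
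$$

Since $|q_h-q_{h'}|\le M\|h-h'\|_1$ and $L^1(\pi)$ is separable, the supremum may be taken over a fixed countable set. We claim that

$$
\mathbb EZ\le4\sqrt{M(L+1)/m}. \tag{9}
$$

As $Z\le1$, we may assume $M(L+1)\le m$.

Let $\varepsilon_j$ be independent uniform signs. Symmetrization bounds $\mathbb EZ$ by

$$
2\,\mathbb E\sup_h \frac1m\sum_j\varepsilon_j(q_h(y_j)-1)_+ .
$$

The contraction principle says that composing each coordinate with a 1-Lipschitz function cannot increase such an expected supremum (Ledoux and Talagrand, 1991, proof of Theorem 4.12). Therefore

$$
\mathbb EZ\le2\,\mathbb E\sup_{h\in\mathcal H}\pi(h\xi),\qquad \xi(z):=\frac1m\sum_j\varepsilon_j\,a(z,y_j).
$$

Complete $h\,d\pi$ to a probability measure by adding a point at which $\xi=0$. For $\gamma>0$, Jensen's inequality gives

$$
\exp\big(\gamma\,\pi(h\xi)\big)\le1+e^L\,\pi(e^{\gamma\xi}).
$$

The right side does not depend on $h$.

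Suppose $\gamma\le m/M$. We have $\cosh u\le1+u^2$ for $|u|\le1$, and $\int a(z,y)^2\,\pi(dy)\le M$. Thus, for every $z$,

$$
\mathbb Ee^{\gamma\xi(z)}=\Big(\int\cosh\frac{\gamma\,a(z,y)}m\,\pi(dy)\Big)^m\le e^{\gamma^2M/m}.
$$

Concavity of the logarithm now yields

$$
\mathbb E\sup_h\pi(h\xi)\le\frac1\gamma\log\big(1+e^{L+\gamma^2M/m}\big)\le\frac{L+1}\gamma+\frac{\gamma M}m .
$$

The choice $\gamma=\sqrt{m(L+1)/M}$ is at most $m/M$ and proves (9).

Since $a_\pi\le1$ almost everywhere, we can fix landmarks with $Z\le4\sqrt{M(L+1)/m}$ and $a_\pi(y_j)\le1$ for all $j$.

**Using the readings.** For any initial law, let $h(z)=\int b(x,z)\,\pi_0(dx)$. Then $h\in\mathcal H$, and $h\,d\pi$ lies below $\pi_s$. It follows that $q_h\,d\pi$ lies below $\pi_{s+t}$, and that

$$
\pi(q_h)=\mathbb E_{\pi_0}F_0,\qquad q_h(y_j)\le\mathbb E_{\pi_0}F_j .
$$

Combining these facts with (8) and the bound on $Z$ proves (5).

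It remains to bound the stationary readings. For $j\ge1$, we have $\mathbb E_\pi F_j=a_\pi(y_j)\le1$. When $\pi_0=\pi$, the function $h$ is at most one almost everywhere and has integral $1-H_s(e^L)$. Hence

$$
\mathbb E_\pi F_0=\pi\big(h(1-g)\big)\ge1-H_s(e^L)-H_t(M).
$$

Substituting these readings into (5) proves (2). ∎

## B Proofs for Section 4

Put $\rho=e^{-t}$, so that $\rho^2d=2c\log d$ and $p_t(x,y)=\prod_i(1+\rho x_iy_i)$. The memory is $\sum_i\log(1+\rho\sigma_i)$, where the $\sigma_i$ are independent signs with mean $\rho$. Its mean is $d(\rho^2/2+O(\rho^4))=c\log d+o(1)$, and its variance is $O(\log d)$. By Chebyshev's inequality,

$$
H_t(d^{c'})\to1\quad(c'<c),\qquad H_t(d^{c'})\to0\quad(c'>c). \tag{10}
$$

By symmetry, $g$ is constant and equals $H_t(M)$.

### B.1 Proof of Theorem 2(a)

For the upper bound, apply Theorem 1.2 with $s=0$, $L=d\log2$ and $M=d^{c+\eta/2}$.

For the lower bound, we may assume $\eta<c$. Fix $\delta\in(0,1)$ and a checklist with $m\le d^{c+1-\eta}$. Let $V$ be the span of the constants and the functions $\mathbb E[F_j\mid X_0=\cdot\,]$. Its dimension $r$ is at most $m+1$. Put

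$$
\mathcal K:=\{f\in V:f\ge0,\ \pi(f)\le1-\delta\}.
$$

**Step 1: a small family of large sets.** We construct at most $(48r/\delta^2)^r$ sets, each of probability at least $\delta/4$, such that every $f\in\mathcal K$ is below one throughout one of them.

By Auerbach's lemma, $V$ has a basis $v_1,\dots,v_r$ with $\|v_i\|_1=1$ in which the coordinates of each $f$ are bounded by $\|f\|_1$. Thus $|f|\le\|f\|_1W$ pointwise, where $W=\sum_i|v_i|$ has mean $r$.

Take a maximal $\delta^2/(16r)$-separated subset of $\mathcal K$ in $L^1(\pi)$. A volume comparison bounds its size by $(48r/\delta^2)^r$. For each member $f'$, put

$$
B_{f'}:=\{W\le4r/\delta\}\cap\{f'\le1-\delta/2\}.
$$

By Markov's inequality, the first set has probability at least $1-\delta/4$. The second has probability at least $1-(1-\delta)/(1-\delta/2)\ge\delta/2$. So $\pi(B_{f'})\ge\delta/4$.

Every $f\in\mathcal K$ is within $\delta^2/(16r)$ of some $f'$. On $B_{f'}$ it then satisfies $f\le1-\delta/2+\delta/4<1$.

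**Step 2: a union of balls meeting all these sets.** Draw $N=\lceil d^{c-\eta/2}\rceil$ independent uniform centers $z_i$. Let $A$ be the union of the Hamming balls of radius $R=d/\log d$ around them.

Let $B$ be one of the sets from Step 1. The bounded-differences inequality says that $\operatorname{dist}(z_i,B)$ deviates from its mean by $u$ or more in a given direction with probability at most $e^{-2u^2/d}$. Since the distance vanishes with probability at least $\delta/4$, its mean is at most $\sqrt{(d/2)\log(4/\delta)}$. For large $d$ this is below $R/2$. Hence

$$
\mathbb P(A\cap B=\emptyset)\le\exp\Big(-\frac{Nd}{2\log^2d}\Big).
$$

The logarithm of the number of sets is $O(d^{c+1-\eta}\log d)=o(Nd/\log^2d)$. We can therefore fix centers for which $A$ meets every set.

**Step 3: a passing law concentrated on $A$.** Linear programming duality gives

$$
\max\{\pi_0(A):\pi_0\text{ satisfies the checklist}\}=\min\{\pi(f):f\in V,\ f\ge\mathbf 1_A\}.
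$$

A function on the right is nonnegative, and it is at least one somewhere on each set from Step 1. It therefore lies outside $\mathcal K$, so its mean exceeds $1-\delta$. Thus some passing law has $\pi_0(A)>1-\delta$.

**Step 4: this law has not converged.** Start from a point within distance $R$ of $z_i$. Then $\langle z_i,X_t\rangle$ has variance at most $d$ and mean at least

$$
\rho(d-2R)=(1-o(1))\sqrt{2cd\log d}.
$$

Let

$$
E:=\bigcup_{i\le N}\Big\{y:\langle z_i,y\rangle\ge\sqrt{2(c-\eta/4)\,d\log d}\Big\}.
$$

Chebyshev's inequality gives $P^t(x,E)=1-o(1)$ uniformly over $x\in A$. Hoeffding's inequality gives $\pi(E)\le Nd^{-(c-\eta/4)}=o(1)$. So $\operatorname{TV}(\pi_t,\pi)\ge1-\delta-o(1)$, uniformly over checklists. Since $\delta$ is arbitrary, $D_m(t)\to1$. ∎

### B.2 Proof of Theorem 2(b)

Since $P^t\chi_S=\rho^{|S|}\chi_S$, a law satisfies the checklist of order $k$ exactly when its coordinates are $k$-wise independent uniform signs.

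**Order below $2\lceil c\rceil$.** Put $j=\lceil c\rceil-1$, so that $j<c$ and $k\le2j+1$. There is a $(2j+1)$-wise independent law on $\{-1,1\}^d$ with at most $2(2d)^j$ atoms (Alon et al., 1986). Choose $M=d^{c'}$ with $j<c'<c$. Lemma 8 and (10) show that the error of this law tends to one.

**Order at least $2\lceil c\rceil$.** Put $j=\lceil c\rceil$ and choose $M=d^{c'}$ with $c<c'<j$. Let $\pi_0$ be any passing law, and put $q=a_{\pi_0}$. Then $\pi(q)=1-H_t(M)\to1$.

For any $x$ and $x'$,

$$
\int a(x,y)a(x',y)\,\pi(dy)\le\min\Big\{M,\ \prod_i(1+\rho^2x_ix_i')\Big\}\le\min\big\{M,\ e^{\rho^2\langle x,x'\rangle}\big\}.
$$

Draw $X,X'$ independently from $\pi_0$. The signs $X_iX_i'$ are $2j$-wise independent and uniform, so $\mathbb E\langle X,X'\rangle^{2j}\le(2jd)^j$. For fixed $\delta>0$, Markov's inequality gives

$$
\pi(q^2)\le e^\delta+M\,\mathbb P\big(\rho^2|\langle X,X'\rangle|>\delta\big)\le e^\delta+M\Big(\frac{2jd\rho^4}{\delta^2}\Big)^j .
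$$

The last term is $O(d^{c'-j}\log^{2j}d)=o(1)$. By (8),

$$
\operatorname{TV}(\pi_t,\pi)^2\le\pi(q^2)-2\pi(q)+1\le e^\delta-1+o(1),
$$

uniformly over passing laws. Let $\delta\to0$. ∎

### B.3 Proof of Theorem 2(c)

The $2^d-1$ slowest modes span the mean-zero functions of the new coordinate. Start that coordinate uniformly and fix all the others. Every one of these diagnostics is then satisfied. Lemma 8 with $N=1$, applied to the original coordinates, shows that the error tends to one.

With probability tending to one, the new coordinate differs at times $0$ and $t$. It then contributes $\log(1-e^{-t/2})\le0$ to the memory. So $H_t(d^{c+\eta/2})\to0$ for the enlarged chain. Apply Theorem 1.2 with $s=0$ and $L=2d\log2$. ∎

## C Proofs for Section 5

### C.1 Proof of Theorem 3

**Lower bound.** Fix a rule. Let $\varphi(x_1,\dots,x_J)$ be its probability of passing given the initial states. This function does not depend on $\pi_0$, and its mean under $\pi^{\otimes J}$ is at least $3/4$.

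Put $N=\lceil2J^2/\delta^2\rceil$ and $M=3J^2/\delta^3$, so that $N/M\le\delta$. Draw $z_1,\dots,z_N$ independently from $\pi$, and let $\pi_0$ be their empirical law. Its probability of passing is

$$
\alpha=N^{-J}\sum_{i_1,\dots,i_J}\varphi(z_{i_1},\dots,z_{i_J}).
$$

A fraction at least $1-J^2/(2N)\ge3/4$ of the terms have distinct indices, and each such term has mean at least $3/4$. Thus $\mathbb E\alpha\ge9/16$. Since $\alpha\le1$, this gives $\mathbb P(\alpha>1/4)\ge5/12$.

The average $\pi_0(g)$ has mean $H_t(M)$ and variance at most $1/(4N)\le\delta^2/4$. It is therefore at least $H_t(M)-\delta$ with probability at least $3/4$.

As $5/12+3/4>1$, some choice of points satisfies both events. For that choice, Lemma 8 gives error at least $H_t(M)-2\delta$.

**Mean and variance of $S$.** Norms and inner products are now those of $L^2(\pi)$. Put $\Delta=a_{\pi_0}-a_\pi$ and $\theta=\|\Delta\|$. Since $a_\pi\le1$ and $\pi(a_\pi)=1-H_t(M)$, inequality (8) gives

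$$
\operatorname{TV}(\pi_t,\pi)\le H_t(M)+\theta. \tag{11}
$$

Let $\Gamma$ be the covariance operator of $a(X,\cdot)$ for $X\sim\pi_0$. Independence of the two groups gives

$$
\mathbb ES=\theta^2,\qquad \operatorname{Var}S=\frac{2\langle\Delta,\Gamma\Delta\rangle}n+\frac{\|\Gamma\|_{\mathrm{HS}}^2}{n^2}.
$$

The operator $\Gamma$ is positive and dominated by the uncentered second moment. Also $0\le\langle a(x,\cdot),a(x',\cdot)\rangle\le M$. For independent $X,X'\sim\pi_0$, it follows that

$$
\|\Gamma\|_{\mathrm{HS}}^2\le\mathbb E\langle a(X,\cdot),a(X',\cdot)\rangle^2\le M\|a_{\pi_0}\|^2\le M(1+\theta)^2 .
$$

Using $\langle\Delta,\Gamma\Delta\rangle\le\|\Gamma\|_{\mathrm{HS}}\,\theta^2$, we obtain

$$
\operatorname{Var}S\le2\kappa(1+\theta)\theta^2+\kappa^2(1+\theta)^2. \tag{12}
$$

For $\theta>0$, the right side equals $(2w+w^2)\theta^4$, where $w:=\kappa(1+\theta)/\theta^2$ decreases in $\theta$.

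**Upper bound.** Put $M=\delta^4J^2/9$. If $J=1$, then $H_t(M)\ge1-M\ge1-\delta$ and there is nothing to prove. We may also assume $5\delta<1$. Take $n=\lfloor J/2\rfloor\ge J/3$, so that $\kappa\le\delta^2$.

If $\pi_0=\pi$, then $\theta=0$ and $\operatorname{Var}S\le\kappa^2$. Hence $S\le2\kappa$ with probability at least $3/4$.

If $\theta\ge5\sqrt\kappa$, then $w\le2/25$ and $2\kappa\le(2/25)\theta^2$. Chebyshev's inequality gives

$$
\mathbb P(S\le2\kappa)\le\frac{2w+w^2}{(23/25)^2}\le\frac{104}{529}<\frac14 .
$$

Every law that passes with probability above $1/4$ therefore has $\theta<5\delta$. Apply (11). ∎

### C.2 Proof of Corollary 4

For fixed $\delta$, both arguments of $H_t$ in (6) have logarithm $2\log J+O(1)$. Both arguments in (4) have logarithm $\log m+O(1+\log(L+1))$. Apply the hypothesis $\iota_t/I\to1$, and then let $\delta\to0$.

For $d$ independent copies of a finite chain, $\iota_t$ is a sum of $d$ independent, identically distributed bounded variables, and $L=O(d)$. The corrections above are then $o(\sqrt d)$, so the central limit theorem gives the profile.

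Finally, suppose $(X_0,X_t)$ is jointly Gaussian, with canonical correlations $\rho_i<1$. Passing to sums and differences of the canonical coordinates gives

$$
\iota_t=I+\tfrac12\sum_i\rho_i(\xi_i^2-\zeta_i^2),\qquad I=-\tfrac12\sum_i\log(1-\rho_i^2),
$$

with independent standard normal $\xi_i,\zeta_i$. Thus $\operatorname{Var}\iota_t=\sum_i\rho_i^2\le2I$, and $\iota_t/I\to1$ in probability whenever $I\to\infty$. ∎

### C.3 Proof of Proposition 5

Put $n=\lceil\log_2(2m(T+1)/\tau)\rceil$, and write $z\in[-1,1]$ as $\pm e^{-v}$ with $v\in[0,\infty]$. Partition the range of $v$ into $[0,1/T]$, the intervals $(2^i/T,2^{i+1}/T]$ for $0\le i<2n$, and a remainder. Since $T\le2^n$, we have $v>n$ on the remainder.

Let $\mathcal G$ consist of the functions of $z$ that are constant on the remainder and, for each sign, are polynomials in $v$ of degree at most $n$ on each other piece. Its dimension is $O(n^2)$. For $0\le u\le T$, the function $z^u$ is uniformly within $2^{-n}$ of a member of $\mathcal G$:

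- On $[0,1/T]$, the Taylor remainder of $e^{-uv}$ is at most $1/(n+1)!\le2^{-n}$.
- On $(v_0,2v_0]$, expansion about $2v_0$ leaves at most $e^{-2uv_0}\sum_{j>n}(uv_0)^j/j!\le2^{-n}$.
- On the remainder, $z^0$ is constant, and $|z^u|\le e^{-n}$ for $u\ge1$.

Let $V$ be spanned by fixed versions of $\psi(P)f_i$, where $i\le m$ and $\psi$ runs through a basis of $\mathcal G$. Then $\dim V=O(mn^2)$. By the spectral theorem, $P^uf_i=v_{i,u}+e_{i,u}$ with $v_{i,u}\in V$ and $\|e_{i,u}\|_{L^2(\pi)}\le2^{-n}$. The function $e=\sum_{i,u}|e_{i,u}|$ therefore has $\pi(e)\le\tau/2$.

Apply Richter's theorem to a basis of $V$ together with $e$ and $g$, using points at which every $P^u|f_i|$ is finite. The resulting law has $O(mn^2)$ atoms and satisfies

$$
|\pi_0(P^uf_i)-\pi(f_i)|=|\pi_0(e_{i,u})-\pi(e_{i,u})|\le\pi_0(e)+\pi(e)\le\tau .
$$

Since $\pi_0(g)=H_t(M)$, Lemma 8 gives the error bound. ∎

### C.4 Proof of Corollary 6

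Write $P^t(x,\cdot)=a(x,\cdot)\,d\pi+r_x$, where $r_x$ is a positive measure of mass $g(x)$. Then

$$
P^{t+u}(x,\cdot)-\pi=(P^*)^u\big[a(x,\cdot)-1+g(x)\big]\,d\pi+\big(r_xP^u-g(x)\pi\big).
$$

The function in brackets has mean zero and $L^2(\pi)$ norm at most $\sqrt M$. The first term thus contributes at most $\frac12\sqrt M\lambda^u$ to the total variation distance. The second contributes at most $g(x)$.

Integrate over $x$ and take $M=3J^2/\delta^3$. Theorem 3 gives $\pi(g)\le U_J(t)+2\delta$. ∎

## D Proof for Section 6

Fix an inspection and drop the index $\ell$. Apply Appendix C.1 with $\pi_s$ as the initial law. Total variation distance to $\pi$ is nonincreasing in time, so (11) gives $\operatorname{TV}(\pi_u,\pi)\le H_t(M)+\theta$ for all $u\ge s+t$.

If $\theta\le9\sqrt\kappa$ or $9\sqrt\kappa\ge1$, the claimed bound holds deterministically. Otherwise $w\le2/81$, and (12) gives

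$$
\mathbb P(S<\theta^2/2)\le4(2w+w^2)<1/4
$$

in each batch. By Hoeffding's inequality, the median falls below $\theta^2/2$ with probability at most $e^{-G/8}$, which is within the budget of this inspection. Outside that event, $\theta$ is at most the square root of twice the median. A union bound over inspections proves Theorem 7.

For the remark following the theorem, let $h=d\pi_s/d\pi-1$. Since $a_\pi\le1$, the Cauchy–Schwarz inequality gives $\Delta(y)^2\le\int h(x)^2a(x,y)\,\pi(dx)$ for almost every $y$. Integrating over $y$ yields $\mathbb ES=\theta^2\le\pi(h^2)=\chi^2(\pi_s\|\pi)$. ∎
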